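# How large must a discrepancy be for the mixture weight to reject a computer code?

Claude

*Autonomous unpublished manuscript*

## Abstract

A computer code can be validated by mixing it with its discrepancy-corrected version and reading the posterior of the weight $\alpha$ of the pure code. We determine what this weight measures when the code is slightly wrong. For a linear code with a scalar input and an exponential Gaussian-process prior, $\alpha$ concentrates at the root of $(1-\alpha)^3=T_n\alpha$. Here $T_n$ is $\sqrt{2n}$ times the smallest variance of the *squared* standardized code error that calibration can achieve. The weight therefore leaves 1 only for errors of order $n^{-1/8}$, while the Bayes factor built from the same priors switches at $n^{-1/4}$. Between these scales the two procedures reach opposite conclusions with probability tending to one. We also show that, for small errors, the mixture calibrates the code by making its error as constant in absolute value as possible. Finally, its allocation probabilities are asymptotically the same on every region of the input domain.

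## 1 Introduction

In the framework of Kennedy and O'Hagan (2001), field data are the sum of a code output, a Gaussian-process discrepancy and noise. Damblin et al. (2016) used a Bayes factor to decide whether the discrepancy can be dropped. Kamary et al. (2019) and Soleimani et al. (2026) instead estimate the weight $\alpha$ of the pure code in a mixture of the two models, and read a posterior near 1 as support for the code. Few codes are exact, so it matters how wrong a code can be and still receive this support. It also matters what an intermediate value of $\alpha$ means when the data contain no mixture at all.

The theory behind the method concerns finite-dimensional components. Building on Rousseau and Mengersen (2011), Kamary et al. (2014, Theorems 2 and 3) treat nested parametric models. They show that $\alpha\to1$ under the smaller model, under a condition on the Beta prior. For a departure of size $n^{-1/2}\ll\varepsilon\ll n^{-1/4}$, they bound $1-\alpha$ below by a multiple of $\sqrt n\varepsilon^2$. The scale $n^{-1/4}$ is also where the weight of a contamination mixture becomes estimable (Gadat et al., 2020). For nonparametric alternatives there are consistency results for Bayes factors (Choi and Rousseau, 2015) and frequentist validation tests (Li et al., 2026). We know of no limit theorem for the weight in the validation mixture.

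We prove such a theorem for the unthresholded model of Soleimani et al. (2026), keeping their improper prior and all their unknown parameters. The parametric lower bound fails in this model. The reason is that $1-\alpha$ multiplies the Gaussian process in the regression function, so it acts as a scale hyperparameter. Likelihood-based selection of such scales was studied by Szabó et al. (2013) and Sniekers and van der Vaart (2015). Here the scale is set by a different balance, between the complexity of the process and the heteroscedasticity that mixing creates. The exponent $1/8$ also occurs in normal mixtures with unknown variance (Chen and Chen, 2003), but there it comes from a cancellation of moments.

Section 2 gives the model and assumptions, Section 3 the results, and Section 4 three examples. Section 5 concludes. All proofs are in the appendix.

## 2 Statistical modeling framework

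**Mixture of the competing models.** Let $x_i=i/n$, and let the code be $g(x)\theta$ with $\theta\in\mathbb R^d$, $d\ge1$. The pure code $\mathcal M_0$ and the corrected code $\mathcal M_1$ are the cases $\alpha=1$ and $\alpha=0$ of
$$
\mathcal M_\alpha:\quad y_i\sim\alpha\,\mathcal N\big(g(x_i)\theta,\lambda^2\big)+(1-\alpha)\,\mathcal N\big(g(x_i)\theta+\delta(x_i),\lambda^2\big).
$$
The observations are independent given the parameters and $\delta$. We write $w=1-\alpha$, and $\zeta_i=1$ when $y_i$ is allocated to the second component.

**Prior modeling.** The process $\delta$ is centered Gaussian with covariance $(\lambda^2/k)e^{-|x-x'|/\gamma}$. For fixed $a_0>0$ and $\underline k\in(0,1)$, the remaining priors are
$$
\pi(\theta,\lambda^2)\propto(\lambda^2)^{-d/2-1},\quad \alpha\sim\mathrm{Beta}(a_0,a_0),\quad k\sim\mathcal U(\underline k,1),\quad\gamma\sim\mathcal U(0.1,1).
$$

**Data-generating process.** The data $Y$ follow
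$$
y_i=g(x_i)\theta^*+\lambda^*\{\varepsilon_n\psi(x_i)+\xi_i\},\qquad \xi_i\overset{\text{iid}}\sim\mathcal N(0,1).
$$
The shape $\psi$ is fixed. The amplitude $\varepsilon=\varepsilon_n\ge0$ is any bounded sequence.

**Two measures of code error.** Shifting $\theta$ by $\lambda^*\varepsilon u$ changes the shape to $\psi_u=\psi-gu$. The mean and variance of $\psi_u^2$ over $[0,1]$ are
$$
Q(u)=\int_0^1\psi_u^2,\qquad V(u)=\int_0^1\{\psi_u^2-Q(u)\}^2 .
$$
We assume throughout:

- **(A1)** The components of $g$ are Lipschitz and linearly independent.
- **(A2)** $[0,1]$ splits into finitely many intervals on each of which $\psi$ is Hölder of order $3/7$.
- **(A3)** $V(u)>0$ for every $u$.

Condition (A2) allows jumps, as well as sample paths of the prior. If the code has an intercept and $\psi$ is continuous, (A3) says only that $\psi$ is outside the span of $g$. Let $Q_*$ and $V_*$ be the minima of $Q$ and $V$, and $U_*$ the set of minimizers of $V$. By (A3) and Lemma 3 below, both minima are positive and $U_*$ is compact.

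## 3 Large-sample posterior distributions

Set $T_n=\sqrt{2n}\,\varepsilon_n^4V_*$, and let $w_n\in[0,1)$ be the unique solution of
$$
w_n^3=T_n(1-w_n).\tag{1}
$$

**Theorem 1.** *For every $\kappa>0$,*
$$
\Pi\Big(|1-\alpha-w_n|>\kappa w_n+n^{-1/2}(\log n)^{42}\ \Big|\ Y\Big)\to0\quad\text{in probability}.
$$
*If $n^{-1/2}(\log n)^{32}\le\varepsilon_n=O(n^{-1/8})$, then also*
$$
\Pi\Big(k\gamma<1-\kappa\ \text{ or }\ \operatorname{dist}\Big(\frac{\theta-\theta^*}{\lambda^*\varepsilon_n},U_*\Big)>\kappa\ \Big|\ Y\Big)\to0\quad\text{in probability}.
$$

The logarithmic powers are not optimized. The theorem contains four regimes.

| Amplitude | Posterior of $\alpha$ |
|---|---|
| $\varepsilon_n=0$ | $1-\alpha\le n^{-1/2+o(1)}$, for every $a_0$ |
| $n^{-1/2}(\log n)^{32}\le\varepsilon_n\ll n^{-1/8}$ | $1-\alpha\sim(\sqrt2V_*)^{1/3}n^{1/6}\varepsilon_n^{4/3}\to0$ |
| $\varepsilon_n=cn^{-1/8}$ | $\alpha$ tends to the root of $(1-\alpha)^3=\sqrt2c^4V_*\alpha$ |
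| $\varepsilon_n\gg n^{-1/8}$ | $\alpha\to0$ |

By the first row, the secondary mode that Soleimani et al. (2026) observe under $\mathcal M_0$ has vanishing mass. By the third, the posterior can concentrate at any prescribed point of $(0,1)$, although every observation comes from $\mathcal M_1$.

Informally, (1) arises as follows. The mixture adds $w\delta$ to the mean, so it fits the error by taking $\delta\approx\lambda^*\varepsilon\psi_u/w$. This adds $\alpha w\delta^2$ to the variance, and $\lambda^2$ can absorb only the constant part of that term. The total loss in log marginal likelihood is
$$
F=w\sqrt{\frac n{8k\gamma}}+\frac{n\varepsilon^4}4\Big(\frac{1-w}w\Big)^2V(u).\tag{2}
$$
The first term is the complexity penalty of the process $w\delta$, and the second is the cost of the spurious heteroscedasticity. Minimizing (2) gives $k=\gamma=1$, $u\in U_*$ and (1).

### 3.1 Comparison with the Bayes factor

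Let $\mathrm{BF}_n$ be the Bayes factor of $\mathcal M_1$ against $\mathcal M_0$ under the priors above, with the same $\pi(\theta,\lambda^2)$ in both models.

**Theorem 2.**
$$
\log\mathrm{BF}_n=\frac n2\log(1+\varepsilon_n^2Q_*)-\sqrt{n/8}+o_P(\sqrt n+n\varepsilon_n^2).
$$

The Bayes factor thus switches when $\sqrt{2n}\,\varepsilon_n^2Q_*$ crosses 1, whereas $\alpha$ crosses $1/2$ when $\sqrt{2n}\,\varepsilon_n^4V_*=1/4$. **For $n^{-1/4}\ll\varepsilon_n\ll n^{-1/8}$, the Bayes factor against the code tends to infinity while the posterior weight of the code tends to one.**

The weight does carry information about smaller errors. Consider the rule that rejects when the posterior median of $1-\alpha$ exceeds $2n^{-1/2}(\log n)^{42}$. By Theorem 1, it is consistent under $\mathcal M_0$ and whenever $\varepsilon_n\ge n^{-1/2}(\log n)^{32}$. The loss of sensitivity comes from reading $\alpha$ on a fixed scale.

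### 3.2 Allocation probabilities

**Theorem 3.** *For every fixed interval $J\subset[0,1]$ of positive length, the average of $\mathbb P(\zeta_i=1\mid Y)$ over $x_i\in J$ equals $w_n+o_P(1)$.*

This holds even if $\psi$ vanishes on $J$.

## 4 Worked examples

The numbers below are evaluations of the limit formulas, not simulations.

**Sample sizes.** For $g=1$ and $\psi(x)=\cos2\pi x$, we have $Q_*=1/2$ and $V(u)=1/8+2u^2$. At $\varepsilon=0.1$, the switching point of the Bayes factor is $n=2\times10^4$. That of the weight is $n=2\times10^8$.

**Calibration.** For $g=1$, the minimizer of $V$ is $\int\psi+m_3/(2m_2)$, where $m_j$ is the $j$th central moment of $\psi$. For $\psi(x)=x^2$ this is $3/7$, while $L_2$ calibration (Tuo and Wu, 2015) gives $1/3$. The criterion $V$ is a version of the constant-modulus criterion of signal processing (Godard, 1980).

**A local discrepancy.** Take the free-fall code $g(x)=(1,-x^2/2)$, the shape $\psi(x)=(x-1/2)_+$ and a fixed $\varepsilon>0$. The average inclusion probability on $[0,1/2]$, where the code is exact, tends to 1. The failure to localize that led Soleimani et al. (2026) to introduce a threshold therefore persists with unlimited data.

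## 5 Conclusion

In large samples the mixture weight is an explicit function of the sample size and of the variance of the squared code error. A value near 1 should be compared with its distribution under the pure code before it is taken as validation.

The results concern the exact posterior with a scalar, equally spaced input and the exponential kernel. They do not cover thresholded allocations, other kernels, or shapes with $V_*=0$, such as a single step added to a code with an intercept.

# Appendix

Section A contains three preliminary lemmas. Sections B and C bound the marginal likelihood from above and below, with matching constants. Section D deduces the theorems.

By equivariance we take $\theta^*=0$ and $\lambda^*=1$. Functions are identified with their vectors of values at the $x_i$ when needed. Let $\omega=(\theta,\lambda^2,w,k,\gamma)$ with $w>0$. Under the model $P_\omega$, the vector $\xi=Y-\varepsilon\psi$ has the representation
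$$
\xi_i=\mu_i+\lambda z_i,\qquad\mu_i=\zeta_i\delta(x_i)-f(x_i),\qquad f=\varepsilon\psi-g\theta,\qquad\delta=\lambda k^{-1/2}\eta .
$$
Here the $z_i$ are standard normal, the $\zeta_i$ are Bernoulli$(w)$, and $\eta$ is the centered Gaussian process with covariance $e^{-|x-x'|/\gamma}$. All are independent.

Let $Z_\omega$ be the density of $\xi$ under $P_\omega$ relative to its true law $\mathcal N(0,I)$. Put $Z(\mathcal B)=\int_{\mathcal B}Z_\omega\,d\Pi(\omega)$, and let $Z$ be the total mass. Then $\Pi(\mathcal B\mid Y)=Z(\mathcal B)/Z$. The symbol $\mathbb E$ denotes expectation under the true law.

Throughout, $N=N_n$ is a deterministic sequence with
$$
(\log n)^{41}\le N\lesssim n^{4/7}.
$$
Parameters may depend on $n$, and we pass to subsequences freely. A bound proved along every sequence in a set is uniform on that set.

## A Preliminary lemmas

For integers $m,q$ with $mq/n\to1$, define the $q\times q$ matrices
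$$
R=\big(e^{-|i-j|m/(n\gamma)}\big)_{i,j},\qquad A=mt^2R,\qquad H=A(I+A)^{-1}.\tag{3}
$$

**Lemma 1.** *If $t\sqrt n\lesssim N$ and $N/q\to0$, then with $b=t\sqrt{2n/\gamma}$,*
$$
\log\det(I+A)=b+o(N),\qquad\operatorname{tr}H=b/2+o(N).
$$

*Proof.* Let $s=m/(n\gamma)$. The matrix $2\sinh(s)R^{-1}$ is tridiagonal, with off-diagonal entries $-1$ and diagonal entries $2\cosh s$ except at the two ends. By interlacing, the eigenvalues of $A$ are bracketed, up to a shift of two indices, by the numbers
$$
\frac{mt^2\sinh s}{\cosh s-\cos\{j\pi/(q+1)\}},\qquad 1\le j\le q.
$$
These numbers and the eigenvalues are at most polynomial in $n$. Define $s'>0$ by $\cosh s'=\cosh s+mt^2\sinh s$. Comparing monotone sums with integrals, the two quantities in the lemma equal, up to $O(\log n)$,
$$
\frac q\pi\int_0^\pi\log\frac{\cosh s'-\cos x}{\cosh s-\cos x}\,dx=q(s'-s),\qquad
\frac q\pi\int_0^\pi\frac{\cosh s'-\cosh s}{\cosh s'-\cos x}\,dx=\frac{qmt^2\sinh s}{\sinh s'} .
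$$
Finally, $qs=O(1)$, $mt^2\sinh s=(1+o(1))b^2/(2q^2)\to0$, and $qs'\sim(b^2+\gamma^{-2})^{1/2}$. ∎

**Lemma 2.** *Let $m=1$, $q=n$ and $n^{-1/2}\le t\lesssim1$. Let $f_i=\varepsilon\psi_u(x_i)+O(n^{-3})$ with $u$ fixed. Then*
$$
H_{ii}\lesssim t/\sqrt n,\qquad\|Hf\|_\infty\le\|f\|_\infty,\qquad f^\top(I+A)^{-1}f\lesssim n\varepsilon^2(t\sqrt n)^{-6/7}+1 .
$$

*Proof.* The entry $H_{ii}$ is the Bayes risk for estimating $t\eta(x_i)$ from $t\eta+z$. An average of $p$ neighbouring observations has risk $O(1/p+t^2p/n)$. Take $p\asymp\sqrt n/t$.

For the second bound, in each row of $H^{-1}=I+A^{-1}$ the diagonal entry exceeds the sum of the absolute off-diagonal entries by at least 1.

For the third, use
$$
f^\top(I+A)^{-1}f=\min_v\{\|f-v\|^2+t^{-2}v^\top R^{-1}v\},\qquad v^\top R^{-1}v\lesssim\|v\|_\infty^2+n\sum_i(v_{i+1}-v_i)^2 .
$$
Let $v$ interpolate $\varepsilon\psi_u$ linearly on $p\asymp t\sqrt n$ equal intervals. By (A2), the two terms in the minimum are $O(n\varepsilon^2p^{-6/7}+1)$ and $O(\varepsilon^2p^{8/7}/t^2)$. ∎

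Write $\operatorname{osc}$ for supremum minus infimum, and let $G(u)=1+\operatorname{osc}_{[0,1]}(gu)$.

**Lemma 3.** *If $|u|\to\infty$, then along a subsequence there are fixed nondegenerate intervals $J_1,J_2$ with*
$$
\inf_{J_1}|\psi_u|-\sup_{J_2}|\psi_u|\gtrsim G(u),\qquad\inf_{J_1}|\psi_u|\gtrsim|u| .
$$
*In particular, $V(u)\to\infty$ as $|u|\to\infty$.*

*Proof.* Let $u/|u|\to v$, so that $\psi_u/|u|\to-gv$ uniformly. If $gv$ is not constant, then by continuity neither is $|gv|$. The claim follows because $G(u)\lesssim|u|$.

Otherwise $gv$ is a nonzero constant. Then the span of $g$ contains the constants, $\psi_u$ has a fixed sign, and $|\psi_u|\gtrsim|u|$ everywhere. Along a subsequence, $\{\psi_u+g(0)u\}/G(u)$ converges uniformly to $a\psi-h$, where $a\in[0,1]$, $h$ is in the span of $g$, and $\operatorname{osc}h=1-a$. This limit is not almost everywhere constant: use (A3) if $a>0$, and $\operatorname{osc}h=1$ if $a=0$. It is piecewise continuous, so its values on two suitable intervals are separated. ∎

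## B Upper bound on the marginal likelihood

We use the identity $\mathbb E[1_{\mathcal E}Z_\omega]=P_\omega(\mathcal E)$, as in the testing approach to posterior contraction (Ghosal et al., 2000). The event $\mathcal E$ is chosen so that the two terms of (2) come from conditionally independent statistics.

### B.1 A typical event

Set $m=\lfloor nN^{-21/20}\rfloor$, $L=\lfloor N^{1/10}\rfloor$, $K=\lfloor n/(mL)\rfloor$ and $M=KL$. Divide the first $Mm$ indices into $M$ consecutive *cells* of size $m$. Group these into $K$ consecutive *blocks* of $L$ cells. Then
$$
M\sim N^{21/20},\qquad K\sim N^{19/20},\qquad Mm\sim n,\qquad m\gtrsim n^{2/5}.
$$
A bar denotes a cell average. Put $X_c=\sqrt m\,\bar\xi_c$ and $w_c=\bar\zeta_c$. For a block $j$, put
$$
W_j=\sum_{c\in j}\sum_{i\in c}(\xi_i-\bar\xi_c)^2,\qquad\nu=L(m-1).
$$
Let $P^\perp$ be the projection orthogonal to $\psi$ and the columns of $g$. Let $\mathcal E$ be the event that:

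- **(E1)** $\|\xi\|^2\le2n$, $\|P^\perp\xi\|^2\ge n/2$ and $\|X\|^2\le2M$.
- **(E2)** In each cell, the empirical distribution function of the $\xi_i$ is uniformly within $m^{-1/4}$ of the standard normal one.
- **(E3)** $X^\top HX\le\operatorname{tr}H+N^{3/4}$ for all $t\in[0,\underline k^{-1/2}]$ and $\gamma\in[0.1,1]$, with $H$ as in (3) and $q=M$.
- **(E4)** $|W_j-\nu|\le\sqrt\nu\log n$ for all $j$.

The true probability of $\mathcal E$ tends to 1. Chi-square tail bounds give (E1) and (E4), and the Dvoretzky–Kiefer–Wolfowitz inequality gives (E2). For (E3), $0\preceq H\preceq I$, so a deviation of $N^{3/4}/2$ has probability at most $\exp(-c_0N^{3/2}/M)$ for each $(t,\gamma)$. The matrix $H$ is Lipschitz in $(t,\gamma)$ with a constant polynomial in $n$, so a union bound over a polynomial net suffices.

**Lemma 4.** *Let $\Omega=\{|\theta|\le C\sqrt M,\ (CM)^{-1}\le\lambda^2\le4\}$ with $C$ large. For any proper prior on $w$ and any measurable $\mathcal B$,*
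$$
\mathbb E[1_{\mathcal E}Z(\mathcal B)]\lesssim e^{-M/2}+M^d\sup_{\omega\in\mathcal B\cap\Omega}P_\omega(\mathcal E).
$$

*Proof.* Write $\xi=g\theta-\varepsilon\psi+\lambda v$, where $v_i=k^{-1/2}\zeta_i\eta(x_i)+z_i$. The law of $v$ does not involve $(\theta,\lambda)$.

Given $v$ and $\lambda$, (E1) confines $\theta$ to a set of bounded volume. It also forces $n/2\le\lambda^2\|P^\perp v\|^2\le2n$. The pairs $(\theta,\lambda^2)$ compatible with (E1) therefore have prior mass $O((\|v\|^2/n)^{d/2})$, and this quantity has a bounded second moment. By Fubini and Cauchy–Schwarz, any event $\mathcal C$ determined by $(w,k,\gamma,\zeta,\eta,z)$ satisfies
$$
\int P_\omega(\mathcal E\cap\mathcal C)\,d\Pi\lesssim\sup_\omega P_\omega(\mathcal C)^{1/2}.\tag{4}
$$

Outside an event $\mathcal C$ of probability $O(e^{-M})$, we have $\|P^\perp v\|^2\ge n/2$ and $\|v\|^2\lesssim nM$. The first bound holds because, given $(\zeta,\eta)$, the variable is a noncentral chi-square. The second follows from the Gaussian tails of $\sup|\eta|$ and $\|z\|$. Together with (E1), these bounds imply $\omega\in\Omega$. Apply (4) outside $\Omega$, and use $\Pi(\Omega)\lesssim M^d$. ∎

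### B.2 The two penalties

**Proposition 1.** *Let $\omega=\omega_n\in\Omega$ and $\mathcal I=\liminf\{-N^{-1}\log P_\omega(\mathcal E)\}$.*

*(a) $\mathcal I\ge\liminf N^{-1}w\sqrt{n/(8k\gamma)}$.*

*(b) Suppose that $\liminf\alpha>0$ and*
$$
N^{3/2}\lesssim n\varepsilon^2,\qquad N^{7/4}\lesssim n\varepsilon.\tag{5}
$$
*Then $\mathcal I\ge\liminf F/N$, where $F$ is given by (2) with $u=\theta/\varepsilon$.*

*Proof.* We work along a subsequence attaining $\mathcal I$. Since $M/N\to\infty$, probabilities of order $e^{-M}$ can be ignored.

**Step 1: regular latent variables.** Let $\tau^2=N^{6/5}/(nw)$. Call $(\zeta,\delta)$ *regular* if:

- **(R1)** $m\sum_c(w_c-w)^2\le2M$ and $\sum_i\zeta_i\le2nw+M$.
- **(R2)** If $\tau\le1$, at most $CN^{9/10}$ cells have $|w_c-w|>\tau w$.
- **(R3)** $\sup|\delta|\le C\sqrt M$ and $\sum_c(\operatorname{osc}_c\delta)^2\le C$.
- **(R4)** $m\sum_c\bar\mu_c^2\le CM$.

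For large $C$, the probability that $\mathcal E$ holds and regularity fails is $O(e^{-M})$, for the following reasons.

For (R1), Hoeffding's lemma gives $E e^{m(w_c-w)^2}\le\sqrt2$, and we also have $Ee^{\sum\zeta_i}\le e^{2nw}$. Apply Markov's inequality.

For (R2), the cells fail independently, each with probability $p\le2e^{-\tau^2mw/3}$, and $\tau^2mw\sim N^{3/20}$. At least $r$ cells fail with probability at most $2^Mp^r$.

For (R3), use the Gaussian tail of $\sup|\eta|$ and the equation $d\eta=-\gamma^{-1}\eta\,dx+\sqrt{2/\gamma}\,dB$. The drift contributes $O(\sup\eta^2/M)$ to the sum of squared oscillations. The Brownian part contributes $O(1/M)$ times a sum of $M$ iid variables whose fixed law has a finite exponential moment.

If (R4) fails, (E1) requires a $\chi^2_M$ variable independent of $(\zeta,\delta)$ to exceed $5M$.

**Step 2: we may assume $\lambda\to1$.** Suppose $\lambda\to\lambda_0\ne1$, and condition on a regular pair. By (R3), (A2) and $|\theta|\lesssim\sqrt M$, there are at least $M/2$ cells on which $\delta$ and $f$ have uniformly vanishing oscillation. In such a cell, the $\mu_i$ lie within $o(1)$ of two points.

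The expected empirical laws of these cells stay at Kolmogorov distance bounded below from $\mathcal N(0,1)$. Otherwise a sequence of two-point laws, convolved with $\mathcal N(0,\lambda^2)$, would converge weakly to $\mathcal N(0,1)$. Characteristic functions would then give $\lambda_0<1$ and convergence of the two-point laws to $\mathcal N(0,1-\lambda_0^2)$, which is impossible.

By Chebyshev's inequality, each of these cells eventually satisfies (E2) with conditional probability at most $e^{-2}$. The cells are conditionally independent, so $\mathcal I=\infty$.

**Step 3: cell averages.** Fix $\zeta$ satisfying (R1), and $t\le w/\sqrt k$ with $t\sqrt n\lesssim N$. We show that
$$
P_\omega(\mathrm{E3}\mid\zeta)\le\exp\{-t\sqrt{n/(8\gamma)}+o(N)\}.\tag{6}
$$
Given $\zeta$, the vector $X$ is Gaussian with covariance $\lambda^2(I+\Gamma)$, where $\Gamma$ is the covariance of $\big((km)^{-1/2}\sum_{i\in c}\zeta_i\eta(x_i)\big)_c$. Whatever its mean, Markov's inequality applied to $e^{-X^\top HX/2}$ gives
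$$
P_\omega(\mathrm{E3}\mid\zeta)\le e^{(\operatorname{tr}H+N^{3/4})/2}\det\{I+\lambda^2H(I+\Gamma)\}^{-1/2}.\tag{7}
$$

Let $\eta^\circ$ be $\eta$ minus its conditional mean given its values at the first point of each block. On the blocks, $\operatorname{Var}\eta^\circ(x)\lesssim1/K$ and $\operatorname{Var}\{\eta^\circ(x)-\eta^\circ(x')\}\lesssim|x-x'|$. With $x_c$ the first point of cell $c$, put
$$
U_c=\frac t{w\sqrt m}\sum_{i\in c}\zeta_i\eta^\circ(x_i),\qquad U'_c=t\sqrt m\,\eta^\circ(x_c).
$$
Then $\Gamma\succeq\operatorname{Cov}U$. By (R1),
$$
E\|U-U'\|^2\lesssim\frac{t^2m}{w^2}\sum_c\Big\{\frac{(w_c-w)^2}K+\frac{w_c^2}M\Big\}\lesssim\frac MK+\frac{N^2}M=o(N).
$$
The matrix $A-\operatorname{Cov}U'$ is positive semidefinite, with rank at most $K$ and polynomially bounded norm. Also $I+H(I+A)=I+A$. Interlacing and Lemma 1 therefore give
$$
\log\det\{I+H(I+\operatorname{Cov}U')\}=\log\det(I+A)-O(K\log n)=b+o(N).
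$$

The function $s\mapsto\{\log(1+s^2)\}^{1/2}$ is 1-Lipschitz. The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance (Mirsky, 1960). Hence $S\mapsto\{\log\det(I+SS^\top)\}^{1/2}$ is 1-Lipschitz in Frobenius norm.

Write $U=S_1z'$ and $U'=S_2z'$ for one standard Gaussian vector $z'$. The matrices $H^{1/2}[I,S_1]$ and $H^{1/2}[I,S_2]$ are at Frobenius distance $o(\sqrt N)$. So $U'$ can be replaced by $U$ in the last display, at a cost $o(N)$.

Since $\log(1+\lambda^2s)\ge\min(1,\lambda^2)\log(1+s)$, the log determinant in (7) is at least $b-o(N)$. As $\operatorname{tr}H=b/2+o(N)$, this proves (6). Part (a) follows by taking $t=\min(w/\sqrt k,\,C'N/\sqrt n)$ with $C'$ arbitrarily large.

**Step 4: within-cell variances.** Assume the hypotheses of (b). By (a) we may suppose $w\sqrt n\lesssim N$. We may also suppose that both terms of $F/N$ converge in $[0,\infty]$.

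Given $(\zeta,\delta)$, the variables $X,W_1,\dots,W_K$ are independent. Therefore
$$
P_\omega(\mathcal E)\le O(e^{-M})+\sup_{\zeta:\,(\mathrm{R1})}P_\omega(\mathrm{E3}\mid\zeta)\ \sup_{\text{regular}}P_\omega(\mathrm{E4}\mid\zeta,\delta).\tag{8}
$$
It remains to obtain the second term of (2) from the last factor. Fix a sequence of regular pairs.

First we show $\tau\to0$. By (A1) and (A3), $\int|\psi_u|\gtrsim1+|u|$. Discretization changes this integral by $o(1+|u|)$, so $M^{-1}\sum_c|\bar f_c|\gtrsim\varepsilon$. Conditions (R1), (R3) and (R4) then give
$$
\varepsilon\lesssim\sqrt{M/n}+\sqrt M\,(nw+M)/n .
$$
By (5), $\sqrt{M/n}$ and $M^{3/2}/n$ are $o(\varepsilon)$. Hence $nw\gtrsim n\varepsilon/\sqrt M\gtrsim N^{49/40}$, and $\tau\to0$.

Let $\sigma_c^2=(m-1)^{-1}\sum_{i\in c}(\mu_i-\bar\mu_c)^2$, and let $\sigma_j^2$ be its average over block $j$. Let $x_{(j)}$ be the first point of that block, and put
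$$
\rho^2=\varepsilon^2\,\frac\alpha w\,\frac m{m-1}.
$$
Discard the $o(K)$ blocks that contain a breakpoint of $\psi$ or a cell with $|w_c-w|>\tau w$. In a remaining cell, let $\delta_c$ be the average of $\delta(x_i)$ over the indices with $\zeta_i=1$. Then $w_c\delta_c=\bar f_c+\bar\mu_c$, and
$$
\mu_i-\bar\mu_c=(\zeta_i-w_c)\delta_c+\zeta_i\{\delta(x_i)-\delta_c\}-\{f(x_i)-\bar f_c\}.
$$
The first term has root mean square $\{(1-w_c)/w_c\}^{1/2}|\bar f_c+\bar\mu_c|$. Since $\alpha$ is bounded below, the triangle inequality gives
$$
\frac{\sigma_c}\rho=|\psi_u(x_{(j)})|+O\Big(\tau(1+|u|)+\operatorname{osc}_j\psi_u+\frac{|\bar\mu_c|}\varepsilon+\frac w\varepsilon\operatorname{osc}_c\delta\Big).
$$

On the span of $g$, the Lipschitz constant and the oscillation are seminorms with the same kernel, so they are equivalent. Thus $\operatorname{osc}_j\psi_u=o(G(u))$. The mean square over all cells of the last two error terms is at most a constant times
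$$
\frac M{n\varepsilon^2}+\frac{w^2}{\varepsilon^2M}\to0 .
$$
Take root mean squares within blocks and apply Markov's inequality. Uniformly outside $o(K)$ blocks, we obtain
$$
\sigma_j/\rho=|\psi_u(x_{(j)})|+O(\tau|u|)+o(G(u)).\tag{9}
$$

**Step 5: the cost of these variances.** The variable $W_j/\lambda^2$ is conditionally noncentral chi-square, so
$$
\frac1\nu\log E\big[e^{x(W_j-\nu)}\mid\zeta,\delta\big]=-x-\tfrac12\log(1-2x\lambda^2)+\frac{x\sigma_j^2}{1-2x\lambda^2}.
$$
Fix $C'>0$ and set
$$
D_j=\sqrt{n/N}\,(\lambda^2+\sigma_j^2-1),\qquad s_j=\sqrt{N/n}\,\min(|D_j|,C'),\qquad x=-\tfrac12s_j\operatorname{sign}D_j .
$$
If $D_j<0$, then $\sigma_j^2\le1-\lambda^2\to0$. If $D_j>0$, the right side of the identity can only increase when $\sigma_j^2$ is lowered to $(1-\lambda^2+s_j)_+$, which tends to 0. In both cases a Taylor expansion bounds it by $-(1-o(1))s_j^2/4$.

Now $\nu\sim n/K$, and $\sum_js_j\sqrt\nu\log n\lesssim\sqrt{NK}\log n=o(N)$. Markov's inequality in each block gives
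$$
-\frac1N\log P_\omega(\mathrm{E4}\mid\zeta,\delta)\ge\frac1{4K}\sum_j\min(|D_j|,C')^2-o(1).\tag{10}
$$
Write $D_j=c_n+r_n(\sigma_j/\rho)^2$, where $c_n$ does not depend on $j$ and $r_n=\sqrt{n/N}\rho^2$. By (5) and $w\sqrt n\lesssim N$, we have $r_n\gtrsim1$.

Suppose first that $u\to u_0$ and $r_n\to r<\infty$. Use (9), and let $n\to\infty$ and then $C'\to\infty$. The lower limit in (10) is at least
$$
\tfrac14\inf_{c\in\mathbb R}\int(c+r\psi_{u_0}^2)^2=\tfrac14r^2V(u_0).
$$
This is the limit of the second term of $F/N$.

In every other case, $|D_j|\to\infty$ uniformly on a positive fraction of the blocks, so the limit is infinite:

- If $u\to u_0$ and $r_n\to\infty$, (A3) gives two intervals on which the values of $\psi_{u_0}^2$ are separated. The gap between the two corresponding groups of $D_j$ diverges, so $|D_j|$ diverges on one group.
- If $|u|\to\infty$ and $\tau|u|\to0$, Lemma 3 and (9) give a gap $\gtrsim r_n|u|$ between the groups in $J_1$ and $J_2$.
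- If $\tau|u|\gtrsim1$, then $|u|\to\infty$. On $J_1$ we get $\sigma_j^2\gtrsim\rho^2/\tau^2\gtrsim n\varepsilon^2N^{-6/5}\to\infty$.

Combining this with (8), and with (6) at $t=w/\sqrt k$, proves (b). ∎

## C Lower bound on the marginal likelihood

**Proposition 2.** *Fix $u$, and let $k,\gamma\to1$ and $\theta=\varepsilon u+O(n^{-3})$.*

*(a) If $w\sqrt n\sim N$, $n\varepsilon^2\lesssim N^{3/2}$ and $\lambda^2=1-(\alpha/w)\varepsilon^2Q(u)+O(n^{-3})$, then*
$$
\mathbb E\log Z_\omega\ge-w\sqrt{n/8}-\frac{n\varepsilon^4}4\Big(\frac\alpha w\Big)^2V(u)-o(N).
$$

*(b) If $w\ge1-1/n$ and $\lambda^2=1+O(n^{-3})$, then*
$$
\mathbb E\log Z_\omega\ge-(1+o(1))\sqrt{n/8}-O(\varepsilon^2n^{4/7}).
$$

*Proof.* Use (3) with $m=1$ and $q=n$. Let $Z^{\mathrm G}$ be the $\mathcal N(0,I+A)$ density at $f+\xi$, divided by the $\mathcal N(0,I)$ density at $\xi$. Then
$$
\mathbb E\log Z^{\mathrm G}=-\tfrac12\log\det(I+A)+\tfrac12\operatorname{tr}H-\tfrac12f^\top(I+A)^{-1}f.\tag{11}
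$$

For (b), keep only the allocation $\zeta\equiv1$, whose probability is $w^n\gtrsim1$, and take $t=k^{-1/2}$. Replacing $\lambda$ by 1 changes the expected log density by $O(1)$. Now apply (11), Lemma 1 with $N=\sqrt n$, and Lemma 2.

For (a), take $t=w\lambda/\sqrt k$, so that $h=w\delta$ has prior $\mathcal N(0,A)$. By Lemma 2, $f^\top(I+A)^{-1}f\lesssim N^{9/14}$. By Lemma 1, (11) then equals $-w\sqrt{n/8}+o(N)$.

**Comparison with the Gaussian model.** Let $\phi_\lambda$ be the $\mathcal N(0,\lambda^2)$ density. Put $e=f+\xi-h$ and $\delta_i=h_i/w$. Define $U_i$ by
$$
1+U_i=E_s\frac{\phi_\lambda(e_i-s)}{\phi_1(e_i)},
$$
where $s=-w\delta_i$ with probability $\alpha$ and $s=\alpha\delta_i$ with probability $w$. Thus
$$
E_ss=0,\qquad E_ss^2=\alpha w\delta_i^2,\qquad E_s|s|^3\le w|\delta_i|^3 .
$$
By Bayes' formula, $Z_\omega=Z^{\mathrm G}E[\prod_i(1+U_i)\mid\xi]$, where $h$ is now drawn from the Gaussian posterior
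$$
h=H(f+\xi)+H^{1/2}z',\qquad z'\sim\mathcal N(0,I).
$$
Below, $E$ and $\|\cdot\|_p$ refer to the joint law of $(\xi,z')$. Jensen's inequality and the bound $\log(1+x)\ge x-x^2/2-|x|^3/(1+x)$ give
$$
\mathbb E\log Z_\omega\ge\mathbb E\log Z^{\mathrm G}+\sum_iE\Big[U_i-\frac{U_i^2}2-\frac{|U_i|^3}{1+U_i}\Big].\tag{12}
$$

**Orders of magnitude.** Put $\Delta=N^{-1/4}$, $a=\lambda^2-1$ and $\beta=(I-H)f$. The hypotheses and Lemma 2 give
$$
nw^2\Delta^4\sim N,\quad\|f\|_\infty+\|\beta\|_\infty\lesssim w\Delta,\quad|a|\lesssim w\Delta^2,\quad H_{ii}\lesssim w^2\Delta^4,\quad\|\beta\|^2=o(N).
$$
The pair $(e,h)$ is Gaussian with mean $(\beta,f-\beta)$, and
$$
\operatorname{Cov}e=I-H+H^2,\qquad\operatorname{Cov}h=H+H^2,\qquad\operatorname{Cov}(e,h)=-H^2 .
$$
In particular, $\delta_i$ has mean $O(\Delta)$ and standard deviation $O(\Delta^2)$.

**Linear term.** Given $h_i$, the variable $e_i$ is $\mathcal N(\hat\mu_i,1+\hat\tau_i)$, with $|\hat\tau_i|\lesssim H_{ii}$ and $E\hat\mu_i^2\lesssim\beta_i^2+H_{ii}$. A Gaussian integral gives
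$$
E[1+U_i\mid h_i]=(1-a\hat\tau_i)^{-1/2}\,E_s\exp\frac{2s\hat\mu_i+\hat\tau_is^2+a\hat\mu_i^2}{2(1-a\hat\tau_i)} .
$$
Using $e^x\ge1+x$ and $E_ss=0$, we obtain
$$
\sum_iEU_i\ge-Cw\Delta^2(\operatorname{tr}H+\|\beta\|^2)=-o(N).
$$

**Expansion of $U_i$.** Let $v_i=a+\alpha w\delta_i^2$. Taylor's formula in $s$, and then in $a$, gives
$$
\big|U_i-\tfrac12v_i(e_i^2-1)\big|\lesssim\big(a^2+|a|w\delta_i^2+w|\delta_i|^3\big)\,(1+|e_i|+|\delta_i|)^4\,e^{C|a|e_i^2+C|\delta_ie_i|}.
$$
For each fixed $p$, the last two factors are bounded in $L^p$ for large $n$, uniformly in $i$. To see this, use $2|\delta_ie_i|\le\Delta e_i^2+\delta_i^2/\Delta$. The left side is therefore $O(w\Delta^3)$ in $L^p$, and $\|U_i\|_p\lesssim w\Delta^2$.

**Cubic term.** Jensen's inequality in $s$ gives $(1+U_i)^{-1}\le\exp\{C|a|(1+e_i^2)+C\delta_i^2\}$, which is also bounded in $L^p$. The cubic terms in (12) thus sum to $O(nw^3\Delta^6)=o(N)$.

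**Quadratic term.** Let $v_i^\circ=a+(\alpha/w)f_i^2$. Since $v_i-v_i^\circ=(\alpha/w)(h_i-f_i)(h_i+f_i)$,
$$
\|v_i-v_i^\circ\|_4\lesssim\Delta(|\beta_i|+w\Delta^2).
$$
Together with the expansion, this gives $\sum_i\|U_i-\tfrac12v_i^\circ(e_i^2-1)\|_2^2=o(N)$. Moreover $\sum_i(v_i^\circ)^2=O(N)$, and $E(e_i^2-1)^2\to2$ uniformly. By the choice of $\lambda^2$,
$$
\frac12\sum_iEU_i^2=\frac14\sum_i(v_i^\circ)^2+o(N)=\frac{n\varepsilon^4}4\Big(\frac\alpha w\Big)^2V(u)+o(N).
$$
Substitution in (12) proves (a). ∎

## D Proofs of the theorems

### D.1 From expectations to probabilities

Each part of Proposition 2 holds uniformly on a set $\mathcal V$ of prior mass between $n^{-C}$ and $C$. Such a set is obtained by letting each coordinate of $\omega$ vary in an interval of length $n^{-3}$. Put $\bar Z=Z(\mathcal V)/\Pi(\mathcal V)$. Then
$$
Z\ge n^{-C}\bar Z,\qquad\mathbb E\bar Z=1,\qquad\mathbb E\log\bar Z\ge\inf_{\mathcal V}\mathbb E\log Z_\omega .
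$$

**Lemma 5.** *Let $N'\to\infty$ and $0\le a_n\lesssim N'$, and suppose $\mathbb E\log\bar Z\ge-a_n-o(N')$. Then $\log\bar Z\ge-O_P(N')$. If also $\log\bar Z\le-a_n+o_P(N')$, then $\log\bar Z=-a_n+o_P(N')$.*

*Proof.* Let $S=(\log\bar Z+a_n)/N'$. We have $S_+\le C+\bar Z/N'$ and $\mathbb ES_-\le\mathbb ES_++o(1)$. This proves the first claim. Under the extra hypothesis, for every $\kappa>0$,
$$
\mathbb ES_+\le\kappa+C\,\mathbb P(S>\kappa)+1/N'=\kappa+o(1).
$$
Hence $\mathbb E|S|\to0$. ∎

### D.2 Proof of Theorem 1

By passing to subsequences, it suffices to treat three cases.

**Case 1: $T_n$ is bounded and $\sqrt nw_n\ge(\log n)^{41}$.** Take $N=\sqrt nw_n$, and let $w_n\to w_\infty<1$. Equation (1) gives $n\varepsilon^2\asymp N^{3/2}$. Since $N\le\sqrt n$, both parts of (5) hold. With $x=w/w_n$,
$$
\frac FN=\frac1{\sqrt8}\Big\{\frac x{\sqrt{k\gamma}}+\frac{V(u)}{V_*}\,\frac{(1-w_nx)^2}{2(1-w_n)x^2}\Big\}.
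$$
At $k=\gamma=1$ and $u\in U_*$, this is strictly convex in $x$ and minimal at $x=1$. The minimum tends to $F_*=(3-w_\infty)/(2\sqrt8)$. Let
$$
\mathcal B=\{|x-1|>\kappa\}\cup\{k\gamma<1-\kappa\}\cup\{\operatorname{dist}(u,U_*)>\kappa\}.
$$

Consider a sequence in $\Omega$ with $\liminf\alpha>0$. Proposition 1(b) gives $\mathcal I\ge F_*$. The inequality is strict if the sequence lies in $\mathcal B$. Indeed, $F/N$ diverges if $x\to0$, $x\to\infty$ or $|u|\to\infty$, and otherwise continuity applies.

If instead $\alpha\to0$, Proposition 1(a) gives $\mathcal I\ge1/(\sqrt8\,w_\infty)$. This exceeds $F_*$ because $(1-w_\infty)(2-w_\infty)>0$.

Apply these bounds to sequences that nearly maximize $P_\omega(\mathcal E)$. Lemma 4 and Markov's inequality give $\log Z\le-NF_*+o_P(N)$. They also give, for some $c_0>0$,
$$
Z(\mathcal B)\le e^{-N(F_*+c_0)}\quad\text{with probability tending to }1.
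$$
Proposition 2(a) with $u\in U_*$, together with Lemma 5, gives $\log Z\ge-NF_*-o_P(N)$. Hence $\Pi(\mathcal B\mid Y)\to0$.

This case includes the range of amplitudes in the second assertion of the theorem, because there $\sqrt nw_n\asymp(\sqrt n\varepsilon)^{4/3}$.

**Case 2: $\sqrt nw_n\le(\log n)^{41}$.** Take $N=(\log n)^{41}$. Then $n\varepsilon^2\lesssim N^{3/2}$, so Proposition 2(a) and Lemma 5 give $\log Z\ge-O_P(N)$.

On $\mathcal B=\{w\sqrt n>N\log n\}$, Proposition 1(a) gives $\mathcal I=\infty$. By Lemma 4, $\Pi(\mathcal B\mid Y)\to0$. Outside $\mathcal B$, both $w$ and $w_n$ lie in $[0,n^{-1/2}(\log n)^{42}]$.

**Case 3: $T_n\to\infty$.** Take $N=\sqrt n+\varepsilon^2n^{4/7}$. Since $n^{-1/8}\ll\varepsilon\lesssim1$, condition (5) holds and $n\varepsilon^4/N\to\infty$. Proposition 2(b) and Lemma 5 give $\log Z\ge-O_P(N)$.

On $\{\alpha\ge\kappa/2\}$, Proposition 1(b) gives $\mathcal I=\infty$, so this set has vanishing posterior mass. Since $w_n\to1$, the theorem follows. ∎

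### D.3 Proof of Theorem 2

Let $Z_0$ and $Z_1$ be the marginal likelihoods of $\mathcal M_0$ and $\mathcal M_1$, each divided by the true density.

Fix $w=1$ and take $N=\sqrt n$. Lemma 4 and Proposition 1(a) give $\log Z_1\le-\sqrt{n/8}+o_P(\sqrt n)$. Proposition 2(b) and Lemma 5, with $N'=\sqrt n+n\varepsilon^2$, then give
$$
\log Z_1=-\sqrt{n/8}+o_P(N').
$$

The marginal likelihood of $\mathcal M_0$ is $(2\pi)^{d/2}|g^\top g|^{-1/2}\Gamma(n/2)(\pi\,\mathrm{RSS})^{-n/2}$. The residual sum of squares satisfies
$$
\mathrm{RSS}=\|\xi\|^2+(1+o(1))n\varepsilon^2Q_*+O_P(1+\sqrt n\varepsilon).
$$
By Stirling's formula and $\|\xi\|^2=n+O_P(\sqrt n)$,
$$
\log Z_0=-\frac n2\log\frac{\mathrm{RSS}}{\|\xi\|^2}+O_P(\log n)=-\frac n2\log(1+\varepsilon^2Q_*)+o_P(N').
$$
Subtracting gives the result. ∎

### D.4 Proof of Theorem 3

Let $\mathcal C$ be the event that the average of the $\zeta_i$ over $x_i\in J$ differs from $w$ by more than $\kappa$. Hoeffding's inequality gives $P_\omega(\mathcal C)\le2e^{-c_0n}$.

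By (4), the unnormalized posterior mass of $\mathcal C$ is $O_P(e^{-c_0n/2})$. In all three cases of Section D.2, $\log Z\ge-O_P(n^{4/7})$. Hence $\Pi(\mathcal C\mid Y)\to0$ in probability. Taking posterior expectations and applying Theorem 1 completes the proof. ∎
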